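\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\bm A}
\newcommand{\x}{\bm x}
\newcommand{\h}{\bm h}
\newcommand{\g}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\bf The Dantzig Selector: A Short Proof of Stable Recovery via $\ell_1-\alpha\ell_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ge and Li proved two recovery guarantees for the Dantzig selector with objective $\ell_1-\alpha\ell_2$, one under the $(\ell_2,\ell_1)$ restricted isometry property (RIP) and one under the classical RIP. We give short, self-contained proofs of both, including their error constants. Instead of decomposing the tail of the error into sparse vectors, we compare it with one sparse vector, chosen greedily. In the classical case the RIP is then applied just once, and the argument works under the weaker condition $\delta_{s+k}<\bigl(1+(\sqrt s+2\alpha)^2/k\bigr)^{-1/2}$ for all positive integers $s$ and $k$.
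\end{abstract}

\section{Introduction}

\subsection{Signal Recovery}

Suppose that a signal $\x\in\mathbb R^n$ is observed through a matrix $\A\in\mathbb R^{m\times n}$ as
\begin{equation}\label{model}
\bm b=\A\x+\bm e,\qquad \|\A^\top\bm e\|_\infty\le\eta .
\end{equation}
The Dantzig selector of Cand\`es and Tao \cite{CT07} minimizes the $\ell_1$ norm over the signals compatible with \eqref{model}. Ge and Li \cite{GL} studied the same constraint with the nonconvex objective of \cite{LY,YLHX}:
\begin{equation}\label{DS}
\min_{\bm y\in\mathbb R^n}\ \|\bm y\|_1-\alpha\|\bm y\|_2
\quad\text{subject to}\quad \|\A^\top(\bm b-\A\bm y)\|_\infty\le\eta ,
\end{equation}
where $0<\alpha\le1$. Their two main theorems bound the error of a minimizer in terms of $\eta$ and the distance from $\x$ to the $s$-sparse vectors.

The first theorem assumes the $(\ell_2,\ell_1)$-RIP and relies on a lower bound from \cite{LCGN}. The second assumes the classical RIP. Its proof follows the method of Cai and Zhang \cite{CZ14}: write the tail of the error as a convex combination of sparse vectors, and insert these into a quadratic identity with a tuned parameter. For this purpose Ge and Li import a decomposition adapted to $\ell_1-\ell_2$ from Ge, Chen and Ng \cite{GCN}, and verify its hypotheses separately for RIP order $2s$ and for orders at least $3s$. Li, Deng and Li \cite{LDL} carried this scheme over to $\ell_p-\ell_q$. Convex decompositions also underlie the short $\ell_1$ recovery proof of Xu and Xu \cite{XX} and the recent analysis of the matrix Lasso in \cite{Z26}.

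\subsection{Contributions}

Our starting point is that the tail has to be tested against only one linear functional. A single sparse vector can then replace it, and this vector can be written down explicitly (Lemma \ref{greedy}). This leads to the following results.
\begin{enumerate}
\item[(i)] We prove \cite[Theorem 2]{GL} with no convex decomposition, no quadratic identity and no cases depending on the RIP order. The proof gives a weaker hypothesis and smaller constants (Theorem \ref{thm2} and Corollary \ref{cor}). This is the main simplification.
\item[(ii)] We prove \cite[Theorem 1]{GL} from the same lemma, with fewer side conditions (Theorem \ref{thm1}). Here we keep the plan of \cite{GL}, which comes from \cite{CZ15}, but remove the imported lemma and shorten the remaining steps.
\end{enumerate}

Several ingredients are known. Lemma \ref{greedy} is the usual greedy bound for the fractional knapsack problem, and it is the dual form of the decomposition in \cite{CZ14,XX}. The threshold set in Section \ref{sec4} is that of \cite{CZ14}. Reading the RIP as a bound on submatrices of $\bm I-\A^\top\A$ is standard \cite[Chapter 6]{FR}, and the benefit of estimating the diagonal and cross terms jointly appears in \cite{AS}. We prove everything that we use.

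\subsection{Organization and Notations}

Section \ref{sec2} contains the two lemmas common to both proofs. Sections \ref{sec3} and \ref{sec4} treat the two kinds of RIP and are independent of each other. Section \ref{sec5} concludes.

A vector is $r$-sparse if it has at most $r$ nonzero entries. We write $\bv_T$ for $\bv$ with its entries outside $T$ replaced by zero. The ``$r$ largest entries'' of a vector are taken in absolute value, with ties broken arbitrarily, and are all its entries if $r>n$. Deleting the $s$ largest entries of $\x$ leaves $\x_{-\max(s)}$.

Throughout, \eqref{model} holds, $s$ is a positive integer and $\hat{\x}$ is a minimizer of \eqref{DS}. We put $\h=\hat{\x}-\x$, let $S$ index the $s$ largest entries of $\h$, and set
\[
L=\|\h_{S^c}\|_1,\qquad \sigma=\|\x_{-\max(s)}\|_1 .
\]

\section{Preliminaries}\label{sec2}

\begin{definition}[\cite{CT05,LCGN}]
The $(\ell_2,\ell_1)$-RIP constants $\delta_r^{lb},\delta_r^{ub}$ and the $(\ell_2,\ell_2)$-RIP constant $\delta_r$ are the least numbers for which every $r$-sparse $\bv$ satisfies
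\[
(1-\delta_r^{lb})\|\bv\|_2\le\|\A\bv\|_1\le(1+\delta_r^{ub})\|\bv\|_2,
\qquad
\bigl|\|\A\bv\|_2^2-\|\bv\|_2^2\bigr|\le\delta_r\|\bv\|_2^2 .
\]
For noninteger $r$, $\delta_r$ means $\delta_{\lceil r\rceil}$.
\end{definition}

A principal submatrix of $\bm I-\A^\top\A$ of size at most $r$ is symmetric with eigenvalues in $[-\delta_r,\delta_r]$. Hence
\begin{equation}\label{spectral}
\langle(\bm I-\A^\top\A)\bv,\bv'\rangle\le\delta_r\|\bv\|_2\|\bv'\|_2
\quad\text{if }|\supp(\bv)\cup\supp(\bv')|\le r .
\end{equation}

The first lemma records the standard tube and cone inequalities; see \cite{CT07,YSX}.

\begin{lemma}\label{cone}
We have $\|\A^\top\A\h\|_\infty\le2\eta$ and $L\le\sqrt s\,\|\h_S\|_2+\alpha\|\h\|_2+2\sigma$.
\end{lemma}

\begin{proof}
Both $\x$ and $\hat{\x}$ are feasible, which gives the first bound. Let $\Omega$ index the $s$ largest entries of $\x$. By minimality, the triangle inequality and $\|\h_\Omega\|_1\le\|\h_S\|_1$,
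\[
\alpha\|\h\|_2\ge\|\x+\h\|_1-\|\x\|_1
\ge\|\h_{\Omega^c}\|_1-\|\h_\Omega\|_1-2\sigma
\ge L-\|\h_S\|_1-2\sigma .
\]
Finally, $\|\h_S\|_1\le\sqrt s\,\|\h_S\|_2$.
\end{proof}

The second lemma takes the place of the sparse decompositions.

\begin{lemma}\label{greedy}
Let $\|\bv\|_\infty\le\theta$ and $\|\bv\|_1\le r\theta$, where $r\ge0$ is an integer. For each $\g\in\mathbb R^n$ there is an $r$-sparse $\bu$ such that
\[
\supp(\bu)\subseteq\supp(\bv),\qquad \|\bu\|_2\le\sqrt r\,\theta,\qquad
\langle\g,\bv\rangle\le\langle\g,\bu\rangle .
\]
\end{lemma}

\begin{proof}
If $\bv$ is $r$-sparse, as it is when $r=0$, take $\bu=\bv$. Otherwise let $U$ consist of $r$ indices in $\supp(\bv)$ with the largest $|g_i|$, and put $\bu=\theta\sgn(\g_U)$ and $\lambda=\min_{i\in U}|g_i|$. Since $|g_i|-\lambda$ is nonnegative on $U$ and nonpositive on the rest of $\supp(\bv)$,
\[
\langle\g,\bv\rangle
\le\lambda\|\bv\|_1+\sum_{i\in U}(|g_i|-\lambda)|v_i|
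\le\lambda r\theta+\theta\sum_{i\in U}(|g_i|-\lambda)
=\langle\g,\bu\rangle .\qedhere
\]
\end{proof}

\section{Stable Recovery Under the $(\ell_2,\ell_1)$-RIP}\label{sec3}

\subsection{Auxiliary Lemma Under the $(\ell_2,\ell_1)$-RIP}

We need two bounds on the tail. The first also occurs in the proof of \cite[Lemma 3]{GL}.

\begin{lemma}\label{tail}
Let $k$ be a positive integer and let $T\supseteq S$ index the $s+k$ largest entries of $\h$. Then
\[
\|\h_{T^c}\|_2\le\frac{L}{2\sqrt k},\qquad
\|\A\h_{T^c}\|_1\le(1+\delta_k^{ub})\frac L{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Put $\bv=\h_{T^c}$ and $P=\|\h_{T\setminus S}\|_1$. Then $\|\bv\|_\infty\le P/k$ and $\|\bv\|_1=L-P$, so $\|\bv\|_2^2\le P(L-P)/k\le L^2/(4k)$. Lemma \ref{greedy} with $r=k$, $\theta=L/k$ and $\g=\A^\top\sgn(\A\bv)$ gives
\[
\|\A\bv\|_1=\langle\g,\bv\rangle\le\langle\g,\bu\rangle\le\|\A\bu\|_1\le(1+\delta_k^{ub})L/\sqrt k .\qedhere
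\]
\end{proof}

\subsection{Main Result Under the $(\ell_2,\ell_1)$-RIP}

\begin{theorem}\label{thm1}
Let $k=ts$ be a positive integer, and put
\[
a=\frac{\sqrt k-\alpha}{\sqrt s+\alpha},\qquad b=\frac{8(2\sqrt k-\alpha)}{17\alpha(2\sqrt t+1)} .
\]
Suppose that $a>0$ and
\begin{equation}\label{rip1}
(b+1)\delta_k^{ub}+ab\,\delta_{s+k}^{lb}<ab-b-1 .
\end{equation}
Then
\[
\|\hat{\x}-\x\|_2\le\frac{2\tau}{\sqrt s-\alpha\tau}\,\sigma
+\frac{2(2\sqrt t+1)(\kappa+a\rho)ms}{\sqrt t\,(\sqrt s-\alpha\tau)\kappa\rho^2}\,\eta ,
\]
where
\[
\kappa=1+\delta_k^{ub},\qquad \rho=1-\delta_{s+k}^{lb}-\frac\kappa a,\qquad
\tau=\frac1{2\sqrt t}\Bigl(\frac{17(2\sqrt t+1)\kappa}{8a\rho}+1\Bigr).
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 1]{GL} with $a>0$ in place of its three assumptions $a>2$, $b>1$ and $ab<a+b$.
\end{remark}

\begin{proof}
Condition \eqref{rip1} says that $\kappa<ab\rho$. As $\kappa\ge0$ and $b>0$, we get $\rho>0$, and then $\kappa\ge1-\delta^{lb}_{s+k}>0$. Thus $w=\kappa/(a\rho)$ lies in $(0,b)$. With $\beta=1+\frac1{2\sqrt t}$,
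\begin{equation}\label{tau}
\tau=\frac{17}8\beta w+\frac1{2\sqrt t}<\frac{17}8\beta b+\frac1{2\sqrt t}=\frac{\sqrt s}\alpha .
\end{equation}

Take $T$ as in Lemma \ref{tail}, and set $X=\|\h_T\|_2$ and $Y=(2\sigma+\alpha\|\h\|_2)/\sqrt s$. Lemma \ref{cone} gives $L\le\sqrt s(X+Y)$. Since $a\le\sqrt t$, Lemmas \ref{tail} and \ref{cone} yield, respectively,
\begin{align*}
\|\A\h\|_1&\ge(1-\delta_{s+k}^{lb})X-\frac\kappa a(X+Y)=\rho(X-wY),\\
\|\A\h\|_1^2&\le m\langle\h,\A^\top\A\h\rangle\le2m\eta\|\h\|_1\le2m\sqrt s\,\eta\,(2X+Y).
\end{align*}
It follows that
\begin{equation}\label{head1}
X\le2wY+\Bigl(4+\frac1w\Bigr)\frac{m\sqrt s\,\eta}{\rho^2}.
\end{equation}
Indeed, we may assume $X>2wY$, and then
\[
\rho^2X(X-2wY)\le\rho^2(X-wY)^2\le\|\A\h\|_1^2\le m\sqrt s\,\eta\,(4+1/w)X .
\]
By Lemma \ref{tail} and \eqref{head1},
\[
\|\h\|_2\le X+\frac{X+Y}{2\sqrt t}=\beta X+\frac Y{2\sqrt t}
\le\tau Y+4\beta\Bigl(1+\frac1w\Bigr)\frac{m\sqrt s\,\eta}{\rho^2}.
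\]
Inserting the definition of $Y$ gives
$(\sqrt s-\alpha\tau)\|\h\|_2\le2\tau\sigma+4\beta(1+1/w)ms\eta/\rho^2$.
By \eqref{tau} we may divide by $\sqrt s-\alpha\tau$, and this is the stated bound.
\end{proof}

\section{Stable Recovery Under the $(\ell_2,\ell_2)$-RIP}\label{sec4}

\subsection{Auxiliary Lemma Under the $(\ell_2,\ell_2)$-RIP}

We first eliminate $\|\h\|_2$ from the cone inequality. After this step the nonconvex term plays no further role.

\begin{lemma}\label{absorb}
With $z=\sigma/(\sqrt s+\alpha)$,
\[
\|\h\|_2\le2\|\h_S\|_2+\frac\sigma{\sqrt s},\qquad
L\le(\sqrt s+2\alpha)\bigl(\|\h_S\|_2+2z\bigr).
\]
\end{lemma}

\begin{proof}
Write $H=\|\h_S\|_2$. By $\|\h_{S^c}\|_\infty\le H/\sqrt s$, Lemma \ref{cone} and $\alpha\le\sqrt s$,
\[
\|\h\|_2^2\le H^2+\frac{HL}{\sqrt s}\le2H^2+H\|\h\|_2+\frac{2H\sigma}{\sqrt s}.
\]
That is, $(\|\h\|_2-2H)(\|\h\|_2+H)\le2H\sigma/\sqrt s$. Since $2H\le\|\h\|_2+H$, the first bound follows. Substituting it in Lemma \ref{cone} gives $L\le(\sqrt s+2\alpha)H+(2+\alpha/\sqrt s)\sigma$. The second bound follows because $(2+\alpha/\sqrt s)(\sqrt s+\alpha)\le2(\sqrt s+2\alpha)$.
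\end{proof}

\subsection{Main Result Under the $(\ell_2,\ell_2)$-RIP}

\begin{theorem}\label{thm2}
Let $k$ be a positive integer, let $K\ge(\sqrt s+2\alpha)^2/k$, and put $R=\sqrt{1+K}$. If $\delta=\delta_{s+k}<1/R$, then
\[
\|\hat{\x}-\x\|_2\le2C\eta+\Bigl(\frac{2(q+\sqrt q)}{\sqrt s+\alpha}+\frac1{\sqrt s}\Bigr)\sigma ,
\]
where
\[
C=\frac{2\sqrt{s+k}}{1-R\delta},\qquad q=\frac{2\delta K}{R(1-R\delta)} .
\]
\end{theorem}

\begin{remark}
The least admissible $K$ gives the condition in the abstract. For $k=s$ its threshold tends to $1/\sqrt2\approx0.707$ as $s\to\infty$, whereas the threshold in \cite{GL} tends to about $0.505$. The proof is also valid for $\alpha=0$, where it gives the condition $\delta_{s+k}<\sqrt{k/(s+k)}$ of \cite{CZ14}.
\end{remark}

\begin{proof}
Set
\[
\theta=L/k,\qquad T=S\cup\{i:|h_i|>\theta\},\qquad r=k-|T\setminus S|,\qquad X=\|\h_T\|_2 .
\]
The absolute values of the entries outside $S$ sum to $k\theta$, and each one in $T\setminus S$ exceeds $\theta$. Hence $r\ge0$ and $\|\h_{T^c}\|_1\le r\theta$. Also $\|\h_{T^c}\|_\infty\le\theta$. Apply Lemma \ref{greedy} to
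\[
\bv=\h_{T^c},\qquad \g=(\bm I-\A^\top\A)\h_T .
\]
The resulting $\bu$ vanishes on $T$, and $|T\cup\supp(\bu)|\le s+k$. By Lemma \ref{absorb}, $\|\bu\|_2^2\le L^2/k\le K(X+2z)^2$. Therefore
\begin{align*}
X^2-2\sqrt{s+k}\,\eta X
&\overset{(a)}\le\langle\g,\h\rangle
\overset{(b)}\le\langle\g,\h_T+\bu\rangle
\overset{(c)}\le\delta X\sqrt{X^2+K(X+2z)^2}\\
&\overset{(d)}\le\frac\delta{2R}\bigl(R^2X^2+X^2+K(X+2z)^2\bigr)
=R\delta X^2+\frac{2\delta K}R(Xz+z^2).
\end{align*}
Here (a) follows from $\langle\g,\h\rangle=X^2-\langle\h_T,\A^\top\A\h\rangle$, Lemma \ref{cone} and $\|\h_T\|_1\le\sqrt{s+k}\,X$. Step (b) is the choice of $\bu$, (c) is \eqref{spectral}, and (d) is the arithmetic--geometric mean inequality.

Rearranging gives $X^2\le(C\eta+qz)X+qz^2$, so $X\le C\eta+(q+\sqrt q)z$. By Lemma \ref{absorb}, $\|\h\|_2\le2X+\sigma/\sqrt s$, which proves the theorem.
\end{proof}

The second theorem of Ge and Li corresponds to a larger value of $K$.

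\begin{corollary}\label{cor}
Let $s\ge2$, $t\ge2$ and $ts-s\le j\le\lceil ts\rceil-s$, and put
\[
K_j=\frac{(\sqrt s+\alpha)^2\bigl((1+\frac{\sqrt2}2)^2(j-\sqrt j)+1\bigr)}{s(t-1)^2(\sqrt s-1)^2},
\qquad \mu=\frac1{1+\sqrt{1+K_j}} .
\]
If $\delta=\delta_{ts}<1/\sqrt{1+K_j}$, then
\begin{equation}\label{GLbound}
\begin{split}
\|\hat{\x}-\x\|_2\le{}&D\,\frac{2\mu(1-\mu)\sqrt{\lceil ts\rceil}}\Delta\,\eta\\
&+\Biggl[\frac D{\sqrt s+\alpha}\Biggl(\frac{2\delta(1-2\mu)}\Delta+\sqrt{\frac{2\delta(1-2\mu)}\Delta}\Biggr)+\frac1{\sqrt2}\Biggr]\sigma ,
\end{split}
\end{equation}
where
\[
\Delta=\mu-\mu^2-(1-\mu)^2\delta,\qquad
D=1+\sqrt{\frac{\alpha+\sqrt s}{\sqrt s}+\frac{\alpha^2}{4s}}+\frac{\alpha+\sqrt2}{2\sqrt s}.
\]
\end{corollary}

\begin{remark}
Theorem 2 of \cite{GL} assumes $t=2$ or $t\ge3$. It uses $j=ts-s$ in the hypothesis and $j=\lceil ts\rceil-s$ in the bound \eqref{GLbound}. For integer $ts$ these agree. For noninteger $ts$, the bound printed there is defined only if its $\Delta$ is positive. By \eqref{convert} below, this is exactly our hypothesis for $j=\lceil ts\rceil-s$, so the corollary proves the printed bound whenever it is defined. The choice $j=ts-s$ gives a finite bound under the printed hypothesis in all cases.
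\end{remark}

\begin{proof}
Let $k=\lceil ts\rceil-s$. Since $j\ge1$,
\[
\Bigl(1+\frac{\sqrt2}2\Bigr)^2(j-\sqrt j)+1\ge2(j-\sqrt j)+1=j+(\sqrt j-1)^2\ge(t-1)s .
\]
Consequently
\[
K_j\ge\frac1{(t-1)s}\Bigl(\frac{\sqrt s(\sqrt s+\alpha)}{\sqrt s-1}\Bigr)^2
\ge\frac{(\sqrt s+\alpha+1)^2}k\ge\frac{(\sqrt s+2\alpha)^2}k ,
\]
and Theorem \ref{thm2} applies with $K=K_j$. From $\mu=1/(1+R)$ we have
\begin{equation}\label{convert}
\Delta=\mu(1-\mu)(1-R\delta),\qquad \frac{1-2\mu}{\mu(1-\mu)}=\frac KR .
\end{equation}
Thus $C=2\mu(1-\mu)\sqrt{\lceil ts\rceil}/\Delta$ and $q=2\delta(1-2\mu)/\Delta$. As $2\le D$ and $1/\sqrt s\le1/\sqrt2$, the bound \eqref{GLbound} follows.
\end{proof}

\section{Conclusions}\label{sec5}

Both recovery guarantees of \cite{GL} follow from the tube and cone inequalities and one greedy choice of a sparse vector. The choice is made against $\A^\top\sgn(\A\h_{T^c})$ under the $(\ell_2,\ell_1)$-RIP, and against $(\bm I-\A^\top\A)\h_T$ under the classical RIP. No sparse representation adapted to $\ell_1-\ell_2$ is needed. Avoiding it also removes the factor $(1+\sqrt2/2)^2$ from the RIP condition and covers every RIP order greater than $s$.

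\end{document}
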